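# Pointwise Concavity and Submodularity for Semilinear Elliptic PDEs from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Buchheim, Kuhlmann, and Meyer showed that the state of a coercive semilinear elliptic PDE depends concavely on the control, pointwise, if the nonlinearities are non-decreasing and convex on the range of the states. They also showed that it is submodular in binary controls if the form functions are non-negative and the convexity covers the states of all binary controls. The proofs we know treat the two properties separately. We observe that both are special cases of one three-point inequality, which follows from the comparison principle and the fact that a convex function lies below its chord. The proof requires no linearization, no derivatives, and no Lipschitz bound. It covers space-dependent nonlinearities in the domain and on the boundary.

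## 1 Introduction

Optimal control problems with integer controls and a nonlinear PDE usually become nonconvex mixed-integer programs when discretized. Buchheim, Kuhlmann, and Meyer [1] identified a class for which this difficulty can be avoided. Their problem is

$$
\left.\begin{array}{rll}
\min & c^\top u &\\
\text{s.t.} & y\ge y_{\min} & \text{a.e. in }\Omega\\
& Ay+g(y)=\sum_{i=1}^{\ell}u_i\psi_i & \text{in }\Omega\\
& \frac{\partial y}{\partial n_A}+b(y)=\sum_{j=\ell+1}^{n}u_j\phi_j & \text{on }\Gamma_N\\
& y=0 & \text{on }\Gamma_D\\
& u\in\mathcal U, &
\end{array}\right\}\tag{COCP}
$$

where $\mathcal U\subset\mathbb Z^n$ is finite and $A$ is a coercive elliptic operator. The functions $g$ and $b$ are non-decreasing, and convex on the range of the states. Let $S(u)$ denote the state belonging to $u$. The main result of [1] has two parts: $u\mapsto S(u)(x)$ is concave [1, Thm. 2] and, for binary controls and non-negative form functions $\psi_i,\phi_j$, submodular [1, Thm. 5]. Both properties supply cutting planes for an outer approximation algorithm.

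In [1], concavity is obtained from a truncation estimate. Submodularity requires the weak maximum principle, an auxiliary scalar lemma, and a second truncation estimate for shifted states. An argument similar to the first gives pointwise convexity for obstacle-type problems [2, Lemma 3.3].

The simplest treatment of both properties known to us is due to Mukherjee and Panda [7, Thm. 3.1]. They allow abstract operators and loads, but assume a globally Lipschitz and globally convex (or concave) nonlinearity that does not depend on $x$. They prove a linear comparison principle and a lemma on secant slopes. Concavity then follows by linearizing along a secant and comparing with a subsolution. Submodularity follows by subtracting two linearized equations with different secant coefficients.

### 1.1 Contribution

We replace these separate arguments by one. Suppose that $S(u_1)$ lies pointwise between $S(u_0)$ and $S(u_2)$, and that the nonlinearities are convex between the latter two states. We show that

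$$
S\big(u_0+\theta(u_2-u_1)\big)\ \ge\ S(u_0)+\theta\big(S(u_2)-S(u_1)\big)\qquad\text{for all }\theta\in[0,1].
$$

The choice $u_1=u_0$ is concavity. For non-negative form functions, the choice $\theta=1$ and $(u_0,u_1,u_2)=(u\wedge w,\,w,\,u\vee w)$ is submodularity.

The ingredients are classical. The comparison principle is proved by Stampacchia's truncation method, and the scalar estimate (5) below is a case of the Jensen–Steffensen inequality [8]. For $u_1=u_0$, our proof is the familiar subsolution argument without the linearization used in [7], and we claim no new idea for concavity taken alone. The simplification concerns the result as a whole: the same few lines also prove submodularity. The second truncation estimate and the shifted states of [1] disappear, as do the secant slopes and linearized equations of [7]. We have not found this unification in the literature.

### 1.2 Outline

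Section 2 fixes the setting and proves the two standard lemmas we need. The three-point inequality is shown in Section 3 and specialized in Section 4. Section 5, which is not needed for the main result, recovers the cutting planes and the finite termination theorem of [1].

## 2 Standing Assumptions and Known Results

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_D$ and $\Gamma_N$. With the trace operator $\tau$, put $V=\{v\in H^1(\Omega):\tau v=0\text{ a.e. on }\Gamma_D\}$. The operator $A:V\to V^*$ is given by

$$
\langle Ay,v\rangle=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jy\,\partial_iv+\sum_i\beta_i\,\partial_iy\,v+a_0\,y\,v\Big)\,dx .
$$

Its coefficients belong to $L^\infty(\Omega)$, and for some $\alpha>0$ it satisfies

$$
\langle Av,v\rangle\ge\alpha\|v\|_{H^1(\Omega)}^2\qquad\forall\,v\in V. \tag{1}
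$$

The Carathéodory functions $g:\Omega\times\mathbb R\to\mathbb R$ and $b:\Gamma_N\times\mathbb R\to\mathbb R$ are non-decreasing in the second argument for almost every $x$.

We treat domain and boundary together. Let $X=\Omega\cup\Gamma_N$, and let $\mu$ be Lebesgue measure on $\Omega$ plus surface measure on $\Gamma_N$. Elements of $H^1(\Omega)$ are read as functions on $X$, using the trace on $\Gamma_N$. Define

$$
(G,f_u)=\Big(g,\ \sum_{i\le\ell}u_i\psi_i\Big)\ \text{ on }\Omega,\qquad
(G,f_u)=\Big(b,\ \sum_{j>\ell}u_j\phi_j\Big)\ \text{ on }\Gamma_N,
$$

and write $G(y)$ for the function $x\mapsto G(x,y(x))$.

We say that $Ay$ *is a function* $\rho$ on $X$ if $\rho v$ is integrable and $\langle Ay,v\rangle=\int_X\rho v\,d\mu$ for all $v\in V$. We then write $Ay$ for $\rho$, and form linear combinations accordingly. In this notation, the weak formulation of the PDE says that $Ay$ is a function and

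$$
Ay+G(y)=f_u\quad\text{on }X. \tag{2}
$$

The statements of [1] presuppose a solution $S(u)\in V\cap L^\infty(\Omega)$ of (2) for each $u\in\mathbb R^n$, and so do ours. See [9, Ch. 4] for the standard existence theory. The convexity hypothesis of [1] is the following.

**Assumption 1** *There is a closed interval $I\subseteq\mathbb R$, possibly unbounded, such that $G(x,\cdot)$ is convex on $I$ for $\mu$-almost every $x$, and $S(u)\in I$ a.e. in $\Omega$ for every $u\in\operatorname{conv}(\mathcal U)$.*

We use two textbook facts on Sobolev spaces, writing $z^+=\max(z,0)$.

(a) Lipschitz functions on $\bar\Omega$ are dense in $H^1(\Omega)$, and $\tau:H^1(\Omega)\to L^2(\Gamma)$ is the continuous extension of their restriction to $\Gamma$ [5, Thms. 1.4.2.1 and 1.5.1.3].

(b) If $z\in H^1(\Omega)$, then $z^+\in H^1(\Omega)$ and $\nabla z^+=\chi_{\{z>0\}}\nabla z$ [4, Lemma 7.6].

The next statement is also standard, cf. [1, Lemma 1].

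**Lemma 1** *Every $z\in H^1(\Omega)$ satisfies $\tau(z^+)=(\tau z)^+$.*

*Proof* Take Lipschitz functions $z_k\to z$ in $H^1(\Omega)$. The functions $z_k^+$ converge to $z^+$ in $L^2(\Omega)$ and are bounded in $H^1(\Omega)$ by (b), so they converge weakly in $H^1(\Omega)$. Hence $\tau(z_k^+)=(\tau z_k)^+$ converges in $L^2(\Gamma)$ weakly to $\tau(z^+)$ and strongly to $(\tau z)^+$. □

Thus $z\in V$ implies $z^+\in V$, and taking the positive part commutes with reading $z$ on $X$. Moreover, an inequality between $H^1$-functions that holds a.e. in $\Omega$ passes to the traces. In particular, the states are essentially bounded on $X$, and the inclusion $S(u)\in I$ in Assumption 1 holds on $X$. From now on, relations between functions are meant $\mu$-a.e. on $X$ unless stated otherwise.

**Lemma 2 (Comparison)** *Let $H:X\times\mathbb R\to\mathbb R$ be non-decreasing in the second argument for $\mu$-almost every $x$. Let $y,z\in V$ be such that $Ay$ and $Az$ are functions. Then*

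$$
Az+H(z)\le Ay+H(y)\quad\Longrightarrow\quad z\le y .
$$

*Proof* Put $v=(z-y)^+\in V$. Where $v>0$, we have $Az-Ay\le H(y)-H(z)\le0$. By (1) and (b),

$$
\alpha\|v\|_{H^1(\Omega)}^2\le\langle Av,v\rangle=\langle A(z-y),v\rangle=\int_X(Az-Ay)\,v\,d\mu\le0 .
$$

Hence $v=0$. □

The function $H$ is never integrated, so no growth condition is involved. Taking $H=G$ shows that $S(u)$ is unique and that

$$
f_u\le f_w\quad\Longrightarrow\quad S(u)\le S(w). \tag{3}
$$

## 3 A Three-Point Inequality

**Theorem 1** *Let $u_0,u_1,u_2\in\mathbb R^n$ and $y_i=S(u_i)$. Let $J(x)$ be the closed interval with endpoints $y_0(x)$ and $y_2(x)$, in either order. Suppose that, for $\mu$-almost every $x$, we have $y_1(x)\in J(x)$ and $G(x,\cdot)$ is convex on $J(x)$. Then*

$$
S\big(u_0+\theta(u_2-u_1)\big)\ \ge\ y_0+\theta(y_2-y_1)\qquad\text{for all }\theta\in[0,1]. \tag{4}
$$

*Proof* Put $u=u_0+\theta(u_2-u_1)$ and $z=y_0+\theta(y_2-y_1)$. Fix a point $x$ at which the hypotheses hold, and omit it from the notation. The value $z$ lies in $J$, being a convex combination of $y_0$ and the mirror image $y_0+y_2-y_1$ of $y_1$ in the midpoint of $J$.

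Let $L$ be an affine function that agrees with $G$ at $y_0$ and $y_2$. By convexity, $G\le L$ on $J$. Using this at $z$ and at $y_1$, we get

$$
G(z)\ \le\ L(z)\ =\ L(y_0)+\theta\big(L(y_2)-L(y_1)\big)\ \le\ G(y_0)+\theta\big(G(y_2)-G(y_1)\big). \tag{5}
$$

Adding $Az=Ay_0+\theta(Ay_2-Ay_1)$ and using (2) gives

$$
Az+G(z)\ \le\ f_{u_0}+\theta(f_{u_2}-f_{u_1})\ =\ f_u\ =\ AS(u)+G(S(u)).
$$

Lemma 2 yields $z\le S(u)$. □

## 4 Pointwise Concavity and Submodularity

The first specialization is [1, Thm. 2]. Since $X$ contains $\Gamma_N$, it includes the assertion on traces. No sign condition is imposed on the form functions.

**Corollary 1 (Concavity)** *Let Assumption 1 hold. For all $u,w\in\operatorname{conv}(\mathcal U)$ and $\theta\in[0,1]$,*

$$
S\big((1-\theta)u+\theta w\big)\ \ge\ (1-\theta)S(u)+\theta S(w). \tag{6}
$$

*Moreover, the states have representatives for which $u\mapsto S(u)(x)$ is concave on $\operatorname{conv}(\mathcal U)$ for every $x\in X$.*

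*Proof* Inequality (6) is Theorem 1 with $u_0=u_1=u$ and $u_2=w$.

For the second assertion, we use the Lebesgue–Besicovitch theorem: the ball averages of a function integrable with respect to a Radon measure on $\mathbb R^d$ converge to that function almost everywhere [3, §1.7.1]. Hence

$$
x\ \mapsto\ \liminf_{\delta\searrow0}\frac{1}{\mu(B_\delta(x)\cap X)}\int_{B_\delta(x)\cap X}S(u)\,d\mu
$$

is a representative of $S(u)$. It is defined and finite at every $x\in X$, because the denominators are positive and $S(u)$ is bounded. By (6), each average is concave in $u$, and a limit inferior of concave functions is concave. □

*Remark 1* The proof in [1] establishes (6), with an exceptional set that may depend on $u$, $w$, and $\theta$. The averaging step serves only to remove this dependence.

The second specialization is [1, Thm. 5]. The symbols $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

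**Corollary 2 (Submodularity)** *Let Assumption 1 hold, and let all $\psi_i$ and $\phi_j$ be non-negative. If $u,w\in\mathbb R^n$ are such that $S(u\wedge w)$ and $S(u\vee w)$ take values in $I$, then*

$$
S(u)+S(w)\ \ge\ S(u\wedge w)+S(u\vee w). \tag{7}
$$

*In particular, if the states of all binary controls take values in $I$, as they do for $\mathcal U=\{0,1\}^n$, then $u\mapsto S(u)(x)$ is submodular on $\{0,1\}^n$ for $\mu$-almost every $x$.*

*Proof* By (3), we have $S(u\wedge w)\le S(w)\le S(u\vee w)$. Apply Theorem 1 with $\theta=1$ and $(u_0,u_1,u_2)=(u\wedge w,\,w,\,u\vee w)$, noting that $u_0+u_2-u_1=u$. As there are only finitely many binary pairs, one null set serves them all. □

*Remark 2* The statement of [1, Thm. 5] leaves implicit that convexity must cover the states of all binary controls, also those outside $\mathcal U$. Its proof uses this, and the condition cannot simply be omitted. Take

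$$
A=-\Delta+1,\quad \Gamma_N=\Gamma,\quad b=0,\quad g=\arctan,\quad n=\ell=2,\quad \psi_1=\psi_2=1,\quad \mathcal U=\{0\}.
$$

Then $S(u)$ is the constant $h^{-1}(u_1+u_2)$, where $h(t)=t+\arctan t$, and Assumption 1 holds with $I=(-\infty,0]$. But $h^{-1}$ is strictly convex on $[0,\infty)$, so (7) fails for $u=(1,0)$ and $w=(0,1)$.

## 5 Outer Approximation

In this section only, we assume as in [1] that $G(x,\cdot)$ is differentiable for $\mu$-almost every $x$, and that the linearized equation

$$
A\eta+G'(S(\bar u))\,\eta=f_u-f_{\bar u} \tag{8}
$$

has a weak solution $\eta\in V$. It is unique by Lemma 2, hence linear in $u-\bar u$, and is denoted by $S'(\bar u)(u-\bar u)$.

The cutting planes of [1, Lemma 2 and Cor. 1] follow directly from Lemma 2 above, without a limit of difference quotients. Comparing with the linearized equation in this way is the idea of Kalaba's quasilinearization [6].

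**Lemma 3** *Under Assumption 1, all $u,\bar u\in\operatorname{conv}(\mathcal U)$ satisfy $S(u)\le S(\bar u)+S'(\bar u)(u-\bar u)$.*

*Proof* Put $z=S(u)-S(\bar u)$ and $\kappa=G'(S(\bar u))\ge0$. Convexity gives $\kappa z\le G(S(u))-G(S(\bar u))$. Thus, by (2) and (8),

$$
Az+\kappa z\le f_u-f_{\bar u}=A\eta+\kappa\eta .
$$

Lemma 2 with $H(x,t)=\kappa(x)t$ yields $z\le\eta$. □

Let $y_{\min}\in L^1(\Omega)$. The algorithm of [1] starts with $\mathcal U_0=\mathcal U$ and repeats the following steps.

1. If $\mathcal U_0=\emptyset$, report infeasibility. Otherwise let $\bar u$ minimize $c^\top u$ over $\mathcal U_0$.
2. If $S(\bar u)\ge y_{\min}$ a.e. in $\Omega$, return $\bar u$.
3. Draw $x$ from $\{x\in\Omega: S(\bar u)(x)<y_{\min}(x)\}$ according to an absolutely continuous distribution. Restrict $\mathcal U_0$ by the linear constraint $S(\bar u)(x)+\big(S'(\bar u)(u-\bar u)\big)(x)\ge y_{\min}(x)$.

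Here we fix representatives of $y_{\min}$, $S(\bar u)$, and $S'(\bar u)e_i$ for $\bar u\in\mathcal U$ and $i=1,\dots,n$. We recover [1, Thm. 3] by the counting argument given there.

**Corollary 3** *Under Assumption 1 and the assumptions of this section, the algorithm stops after adding at most $|\mathcal U|$ constraints. With probability one, it returns an optimal solution of* (COCP) *or correctly reports infeasibility.*

*Proof* Each new constraint removes $\bar u$ from $\mathcal U_0$, which gives the bound. Since $\mathcal U$ is finite, there is one null set in $\Omega$ outside of which Lemma 3 holds for all $u,\bar u\in\mathcal U$, and $S(u)\ge y_{\min}$ holds for all feasible $u$. Almost surely, every drawn point avoids this set, so no feasible control is ever removed. □

## 6 Conclusions

For a coercive semilinear equation with non-decreasing nonlinearities that are convex on the relevant range, pointwise concavity and submodularity are two instances of inequality (4). Non-negativity of the form functions is needed only to place the middle state between the outer two. The operator enters the proof of Theorem 1 only through its linearity and Lemma 2, so the argument applies to any linear operator for which that comparison principle holds.
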